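# How many degrees of freedom can distance correlation have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null law of the distance correlation test is a weighted sum of centered chi-squared variables, and its Satterthwaite degrees of freedom factor as $\nu_X\nu_Y$. We ask how large $\nu_X$ can be in dimension $p$. For the Euclidean distance and $n\ge p^2$ equally weighted points, the maximum is $4p+c_p\log(n/p)$ up to an absolute additive constant. Here $c_p=\{1+\psi((p+1)/2)-\psi(p)\}^{-1}$ and $\psi$ is the digamma function. We also treat laws whose standardized distance kernel has $(2+\delta)$th moment at most $M$. For $M$ above a constant, we find the maximum up to an additive constant depending on $\delta$; its leading terms are $4p+c_p\delta^{-1}\log M$. On this class, the least Kolmogorov distance from the null law to the normal law has order $\{(p+\log M)(q+\log M)\}^{-1/2}$. We further obtain the worst-case null bias of the classical sample distance correlation for $n\ge\max(p,q)^2$, with no moment condition. For Gaussian and Laplacian kernels at the population median bandwidth there is no logarithmic term, and we find the exact leading constants.

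## 1. Introduction

The distance correlation of Székely et al. (2007) is a standard tool for testing whether $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ are independent. For fixed laws with finite means, its null limit is a weighted sum of chi-squared variables. Normal and Student limits in growing dimension were obtained by Székely and Rizzo (2013), Zhu et al. (2020), Gao et al. (2021) and Han and Shen (2021). Practical approximations to the null law are studied by Gretton et al. (2007), Shen et al. (2022) and Edelmann (2026).

The paper *Test of independence*, cited below as [S], joins the two regimes. It approximates the null distribution by one chi-squared mixture $H$, with an error that depends on the laws only through two moments $M_{X,\delta}$ and $M_{Y,\delta}$. Its Remark 4 observes that $H$ is not normal for any fixed pair of laws, and infers that normality requires high dimension. The approximation theorem, however, also lets the laws vary while the dimensions stay fixed. This suggests a question:

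*Given the dimension and the moment $M_{X,\delta}$, how many degrees of freedom can the null law have, and how close to normal can it be?*

In elementary terms, the first part asks how far the mean distance can exceed the distance standard deviation, since $\nu_X$ is the square of their ratio. Edelmann et al. (2020) proved that this ratio is at least one. The calculations of Székely and Rizzo (2013) and Dueck et al. (2014) give $\nu_X\sim4p$ for standard normal vectors. Gao et al. (2021) and [S] bound the error of the normal approximation from above. We know of no earlier sharp upper bound on $\nu_X$, and no earlier lower bound on that error in terms of dimension and moments alone.

Our main result determines the maximum of $\nu_X$ up to an additive constant, uniformly in $p$, once $M$ exceeds a constant or $n\ge p^2$. The contributions of dimension and tails add. A sphere supplies $4p$ degrees of freedom, and a truncated Cauchy tail supplies $c_p$ more for each unit of log-radius. No law does appreciably better than the two combined. In particular, normal limits occur within the assumptions of [S] even when $p=q=1$, but only at a logarithmic rate.

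Section 2 defines the degrees of freedom, and Section 3 states the sharp bounds. Section 4 applies them to normal calibration and to bias. Section 5 treats the Gaussian and Laplacian kernels. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\log_+=\max(\log,0)$. The vectors $X_1,X_2,\dots$ are independent copies of $X$. Positive constants $c,C$ are absolute, while $c_\delta,C_\delta$ depend only on $\delta\in(0,1]$. Their values may change from line to line.

## 2. Degrees of freedom of generalized distance covariance

### 2.1. The double-centered distance

Let $\rho_X$ be a distance of negative type on $\mathbb R^p$. It is Euclidean unless stated otherwise. In statements about population quantities, $X$ is nondegenerate and $E\rho_X(X_1,X_2)<\infty$. Put
$$
d_X(x,y)=\rho_X(x,y)-E\rho_X(x,X_2)-E\rho_X(X_1,y)+E\rho_X(X_1,X_2).
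$$
Let $\lambda_{1,X}\ge\lambda_{2,X}\ge\dots\ge0$ be the eigenvalues of the kernel $-d_X$ on $L^2(P_X)$. Define
$$
T_X=\sum_m\lambda_{m,X}=E\rho_X(X_1,X_2),\qquad F_X^2=\sum_m\lambda_{m,X}^2=Ed_X(X_1,X_2)^2,
$$
$$
\nu_X=\frac{T_X^2}{F_X^2},\qquad \Upsilon_X=\frac{\sum_m\lambda_{m,X}^3}{F_X^3},\qquad M_{X,\delta}=E\left|\frac{d_X(X_1,X_2)}{F_X}\right|^{2+\delta}.
$$
The Cauchy–Schwarz inequality gives $F_X^4\le T_X\sum_m\lambda_{m,X}^3$. Hence
$$
\nu_X^{-1/2}\le\Upsilon_X\le\lambda_{1,X}/F_X. \tag{2.1}
$$

For $n$ points, repetitions allowed, let $A_X$ be the double-centered $n\times n$ distance matrix. The value of $\nu_X$ at their empirical law is
$$
\hat\nu_X=(\operatorname{tr}A_X)^2/\operatorname{tr}(A_X^2).
$$
We set $\hat\nu_X=0$ if all the points coincide.

### 2.2. The null law

Let $V_n(X,Y)$ be the unbiased U-statistic for $E\{d_X(X_1,X_2)d_Y(Y_1,Y_2)\}$. Put $R_n=V_n(X,Y)/\{V_n(X,X)V_n(Y,Y)\}^{1/2}$, with $R_n=0$ if the denominator vanishes. Let $H$ be the distribution function of
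$$
\sum_{m,m'}\frac{\lambda_{m,X}\lambda_{m',Y}}{F_XF_Y}(\eta_{m,m'}-1),
$$
where the $\eta_{m,m'}$ are independent $\chi_1^2$ variables. Theorem 3.3 and display (3.11) of [S] show that, under independence,
$$
\sup_z\left|P\{\sqrt{n(n-1)}\,R_n\le z\}-H(z)\right|\le C_\delta\left(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta/2}}\right)^{1/(2\delta+5)}. \tag{2.2}
$$
We use (2.2) only in Corollary 4.2 and Remark 3.

Matching two moments of the uncentered sum to a scaled chi-squared law (Satterthwaite, 1946) gives $\nu_X\nu_Y$ degrees of freedom. The skewness of $H$ is $2\sqrt2\,\Upsilon_X\Upsilon_Y$.

## 3. Sharp bounds in arbitrary dimension

Define
$$
c_p=\frac1{1+\psi\{(p+1)/2\}-\psi(p)},\qquad G_p(N)=4p+c_p\log_+(N/p).
$$
Thus $c_1=1$, $c_2=(2-2\log2)^{-1}$ and $c_3=2$. For every $p$ we have $1\le c_p\le(1-\log2)^{-1}<3.26$. All our Euclidean upper bounds follow from one inequality.

**Theorem 3.1.** *Let $X\in\mathbb R^p$ be nondegenerate with finite mean.*

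*(i) If $X$ has finite support and each support point has probability at least $1/N$, then*
$$
\nu_X\left(1+\frac{\lambda_{1,X}^2}{2F_X^2}\right)\le G_p(N)+C. \tag{3.1}
$$

*(ii) If $M_{X,\delta}\,\nu_X^{1+\delta/2}\le N^\delta$, then (3.1) holds with $C_\delta$ in place of $C$.*

The next two theorems show that both parts are sharp up to the additive constant.

**Theorem 3.2.** *For $M\ge1$, put $N_{p,M}=M^{1/\delta}(p+\log M)^{1/2+1/\delta}$. Every nondegenerate $X\in\mathbb R^p$ with finite mean and $M_{X,\delta}\le M$ satisfies*
$$
\nu_X\le G_p(N_{p,M})+C_\delta .
$$
*There is $M_\delta$, depending only on $\delta$, such that for all $p\ge1$ and $M\ge M_\delta$, some bounded, spherically symmetric $X\in\mathbb R^p$ satisfies*
$$
M_{X,\delta}\le M,\qquad \nu_X\ge G_p(N_{p,M})-C_\delta,\qquad \frac{\lambda_{1,X}}{F_X}\le\frac{C_\delta}{\sqrt{p+\log M}}.
$$

For $M\ge M_\delta$, the supremum of $\nu_X$ is therefore
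$$
4p+\frac{c_p}{\delta}\log M+O_\delta\{1+\log(p+\log M)\}.
$$

**Theorem 3.3.** *Any $n\ge2$ points in $\mathbb R^p$ satisfy $\hat\nu_X\le G_p(n)+C$. If $n\ge p^2$, there is a law whose samples of size $n$ satisfy $E\hat\nu_X\ge G_p(n)-C$. Hence, uniformly for $n\ge\max(2,p^2)$,*
$$
\sup_{x_1,\dots,x_n\in\mathbb R^p}\hat\nu_X=4p+c_p\log(n/p)+O(1).
$$

**Remark 1 (Extremal laws).** The laws that attain these bounds have a uniformly distributed direction. Their radius has density $c_p/(2r^2)$ on an interval $(2\sqrt2p,L]$, and the remaining mass lies at radius $2\sqrt2p$. The term containing $\lambda_{1,X}$ in (3.1) gives a form of stability: every law within $O(1)$ of the bound has $\lambda_{1,X}/F_X=O(\nu_X^{-1/2})$.

**Remark 2 (Role of the metric).** Additivity fails for the Manhattan distance. If $X$ has $p$ independent, identically distributed coordinates, then $d_X$ is a sum of $p$ independent centered kernels. Each eigenvalue is repeated $p$ times, so $\nu_X$ is multiplied by $p$. By the Marcinkiewicz–Zygmund inequality, $M_{X,\delta}$ grows by at most a constant factor. Theorem 3.2 in dimension one then gives $\nu_X\ge c_\delta\,p\log M$ for large $M$.

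## 4. Consequences for calibration

### 4.1. Normal approximation

Put $\Delta(X,Y)=\sup_z|H(z)-\Phi(z/\sqrt2)|$.

**Theorem 4.1.** *For all nondegenerate $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ with finite means, $M_{X,\delta}\le M_1$ and $M_{Y,\delta}\le M_2$,*
$$
\Delta(X,Y)\ge\frac{c_\delta}{\sqrt{(p+\log M_1)(q+\log M_2)}}.
$$
*If $M_1,M_2\ge M_\delta$, some such pair satisfies the reverse inequality with $C_\delta$ in place of $c_\delta$.*

**Corollary 4.2.** *Fix $0<\gamma<\delta/4$ and $0<\epsilon<(\delta-4\gamma)/(2\delta+5)$, and suppose that $pq\le n^\epsilon$. For all large $n$,*
$$
\inf\ \sup_z\left|P\left\{\sqrt{n(n-1)/2}\,R_n\le z\right\}-\Phi(z)\right|\asymp\frac1{\sqrt{(p+\log n)(q+\log n)}}.
$$
*The infimum is over independent $X,Y$ as in Theorem 4.1 with $M_1=M_2=n^\gamma$. The implied constants depend only on $\delta,\gamma,\epsilon$.*

**Remark 3.** Suppose that $M_{X,\delta}M_{Y,\delta}=o(n^{\delta/2})$, as in [S]. By (2.2) and Theorem 4.1, a normal limit requires
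$$
p+q+\log(M_{X,\delta}M_{Y,\delta})\to\infty .
$$
With bounded moments, at least one dimension must diverge. With growing moments, $p=q=1$ suffices, and the best rate on the class in Corollary 4.2 is $1/\log n$.

### 4.2. Bias of the classical statistic

The squared sample distance correlation of Székely et al. (2007) is
$$
\operatorname{dCor}_n^2=\frac{\operatorname{tr}(A_XA_Y)}{\{\operatorname{tr}(A_X^2)\operatorname{tr}(A_Y^2)\}^{1/2}},
$$
with value zero if the denominator vanishes. Székely and Rizzo (2013) showed that it can approach one for independent high-dimensional vectors. Let $b(n,p,q)$ be the supremum of $E\operatorname{dCor}_n^2$ over all independent $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. No moment is assumed finite.

**Theorem 4.3.** *For $n\ge2$,*
$$
b(n,p,q)=\frac{\sqrt{\bar\nu(p,n)\,\bar\nu(q,n)}}{n-1},\qquad\text{where }\ \bar\nu(p,n)=\sup_{P_X}\big(E\hat\nu_X^{1/2}\big)^2.
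$$
*Always $\bar\nu(p,n)\le G_p(n)+C$, and $|\bar\nu(p,n)-G_p(n)|\le C$ if $n\ge p^2$. As $n\to\infty$, we have $b(n,p,q)\to0$ if and only if $\min(p,q)=o(n)$.*

For scalar variables, the worst-case bias is thus $\{\log n+O(1)\}/n$.

## 5. Gaussian and Laplacian kernels

Let $\rho_X(x,y)=1-\kappa(|x-y|^2/\phi^2)$, where $\kappa(u)=e^{-u/2}$ or $\kappa(u)=e^{-\sqrt u}$. We take $\phi>0$ to be a median of $|X_1-X_2|$, which is the population version of the bandwidth used in [S]. Let $\nu_\kappa(p)$ be the supremum of $\nu_X$ over all laws on $\mathbb R^p$ that have such a median.

**Theorem 5.1.** *We have $\nu_\kappa(p)\le Cp$ for every $p$, and*
$$
\lim_{p\to\infty}\frac{\nu_\kappa(p)}p=\begin{cases}4(\sqrt e-1)^2&\text{for the Gaussian kernel},\\ 4(e-1)^2&\text{for the Laplacian kernel}.\end{cases}
$$
*When such kernels are used for both vectors, the infimum of $\Delta(X,Y)$ over these laws has order $(pq)^{-1/2}$.*

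For these kernels, $H$ can approach normality only if a dimension diverges, whatever the tails.

## 6. Conclusion

For the Euclidean distance, each dimension supplies at most four degrees of freedom, and the tails add a logarithmic term with the sharp coefficient $c_p$. This determines the best order of normal approximation under the moment conditions of [S], and the worst-case null bias for $n\ge\max(p,q)^2$.

The additive constants in our proofs are large and have not been optimized. We have not determined the maximum of $\hat\nu_X$ to the same precision for $n<p^2$, or the best constant in Theorem 4.1.

## APPENDIX

We begin with notation. For kernels or operators, $K\succeq K'$ means that $K-K'$ is nonnegative definite. Put
$$
k(x,y)=|x|+|y|-|x-y|,\qquad k_0(x,y)=|x|+|y|-\sqrt{|x|^2+|y|^2}.
$$
Then $0\le k(x,y)\le2\min(|x|,|y|)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Write $k_x=k(x,\cdot)$ and $\mu=Ek_X$, and let $\Sigma$ be the covariance operator of $k_X$. Since $\langle k_x-\mu,k_y-\mu\rangle=-d_X(x,y)$, the nonzero eigenvalues of $\Sigma$ are the $\lambda_{m,X}$. Dropping the subscript $X$ and writing $\lambda=\lambda_{1,X}$, we have
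$$
\operatorname{tr}\Sigma=T,\qquad\|\Sigma\|_{\rm HS}=F,\qquad \operatorname{Var}f(X)=\langle f,\Sigma f\rangle\le\lambda\|f\|^2\quad(f\in\mathcal H).
$$

For $u\ge0$, define
$$
g(u)=1+u-\sqrt{1+u^2},\qquad v(u)=\frac{u^2}{1+u^2}.
$$
Then
$$
0\le v'(u)\le(1+u^2)^{-1}\le2g'(u). \tag{A.1}
$$
Let $\tau$ be the measure on $\mathbb R^p\setminus\{0\}$ with radial part $s^{-2}ds$ and with the uniform probability law on directions. Lemmas B.1–B.4 are stated and proved after the references.

### A.1. Proof of Theorem 3.1

We construct an operator $B$ of small Hilbert–Schmidt norm for which $\operatorname{tr}(\Sigma B)$ accounts for nearly all of $T$. The finite-rank part uses the trace–rank argument familiar from Welch (1974) and Alon (2009). The use of a positive definite certificate is in the spirit of Delsarte et al. (1977).

**Step 1: scale and origin.** The claim is invariant under translation and scaling. Rescale so that $T=F^2=\nu$. Since $F^2\le\lambda T$, we have $\lambda\ge1$. We must show that $\nu+\lambda^2/2\le G_p(N)+C$. In case (ii), constants may depend on $\delta$.

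For $a\ge1$, let $o(a)$ minimize the strictly convex function $o\mapsto E(|X-o|^2+a^2)^{1/2}$. This function is jointly continuous in $(o,a)$ and coercive uniformly in $a$, so $o(a)$ is continuous. Hence $h(a)=Ev(|X-o(a)|/a)$ is continuous.

Using $v(u)\le2(\sqrt{1+u^2}-1)$ and comparing with $o=0$, we get $h(a)\le2E|X|/a$. Fix the least $a\ge1$ with $h(a)\le1/2$, and move the origin to $o(a)$. Then
$$
E\frac{X}{\sqrt{|X|^2+a^2}}=0,\qquad Ev(|X|/a)\le\frac12,\quad\text{with equality if }a>1. \tag{A.2}
$$

**Step 2: radial estimates.** By Lemma B.1, the function $f_s(x)=s\,g(|x|/s)$ has $\|f_s\|^2\le s$. Together with (A.1), this gives $\operatorname{Var}v(|X|/a)\le4\lambda/a$. Therefore
$$
aE\{v(|X|/a)-1/2\}^2\le4\lambda. \tag{A.3}
$$
For $a>1$ this uses the equality in (A.2), and for $a=1$ it follows from $\lambda\ge1$.

Let $r\ge2a$, $I=\mathbb I\{|X|\ge r\}$ and $\pi(r)=EI$. The variable $v(2|X|/r)$ has mean at most $1/2$ and is at least $4/5$ when $I=1$. Its covariance with $I$ is thus at least $3\pi(r)/10$. Since $2g-v$ is nondecreasing, Chebyshev's association inequality gives
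$$
\operatorname{Cov}\{f_{r/2}(X),I\}\ge3r\pi(r)/40 .
$$
The left side equals $\langle f_{r/2},E\{I(k_X-\mu)\}\rangle$. By Cauchy–Schwarz,
$$
\frac{r\pi(r)^2}{100}\le\|E\{I(k_X-\mu)\}\|^2=-E\{d_X(X_1,X_2)I_1I_2\}. \tag{A.4}
$$
The right side is at most $\lambda\pi(r)$, so
$$
r\pi(r)\le100\lambda\qquad(r\ge2a). \tag{A.5}
$$

Put $b=2\max(a,\lambda)$, $L=100N\lambda$ and $\Omega=\{x:b<|x|\le L\}$. The set $\Omega$ may be empty. We claim that
$$
E[|X|;\,|X|>\max(b,L)]\le C. \tag{A.6}
$$
In case (i), (A.5) excludes support points in this region. In case (ii), $E|d_X|^{2+\delta}\le N^\delta$, and Hölder's inequality in (A.4) gives $r\pi(r)\le1000(N/r)^{\delta/2}$ for $r\ge2a$. Integrating this tail bound proves (A.6).

**Step 3: an upper bound for $T$.** Since $k\succeq k_0\succeq0$,
$$
Ek(X_1,X_2)\ge Ek_0(X_1,X_2)\ge2Ef_a(X)-(2-\sqrt2)a .
$$
The second inequality applies nonnegative definiteness to $P_X$ minus a point mass at distance $a$ from the origin. As $T=2E|X|-Ek(X_1,X_2)$, we obtain
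$$
T\le2E\sqrt{|X|^2+a^2}-\sqrt2a .
$$
For all $u\ge0$,
$$
\sqrt{1+u^2}\le\sqrt2+\sqrt2\{v(u)-1/2\}+C\{v(u)-1/2\}^2+u\,\mathbb I\{u>2\}.
$$
For $u\le2$ this is Taylor's formula for $(1-v)^{-1/2}$ at $v=1/2$. For $u>2$ it follows from $\sqrt{1+u^2}\le1+u$.

Take $u=|X|/a$ and use (A.2), (A.3) and (A.6). Since $E[|X|;2a<|X|\le b]\le2\lambda$, we find
$$
T\le\sqrt2a+2E[|X|;X\in\Omega]+C\lambda. \tag{A.7}
$$

**Step 4: two operators.** Let $w_j(x)=(\sqrt2a)^{1/2}x_j/\sqrt{|x|^2+a^2}$, and define
$$
B_0=\sum_{j=1}^pw_j\otimes w_j,\qquad B_1=\frac{c_p}2\int_\Omega k_y\otimes k_y\,\tau(dy).
$$
Lemmas B.1 and B.2 give
$$
\|B_0\|_{\rm op}\le1,\quad\|B_0\|_{\rm HS}^2\le p,\quad\|B_1\|_{\rm op}\le4c_p<14,\quad\|B_1\|_{\rm HS}^2\le c_p\log_+(L/b). \tag{A.8}
$$
The third bound is Schur's test with (B.2), and the fourth follows by integrating (B.1) over $\Omega$. Because $\sum_jw_j^2\le\sqrt2a$ and $\tau(\Omega)\le1/b$, we also have $\operatorname{tr}(B_0B_1)\le C$. By (A.2),
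$$
2\operatorname{tr}(\Sigma B_0)=\sqrt2a\qquad\text{if }a>1. \tag{A.9}
$$

For $y\in\Omega$, (A.5) gives
$$
0\le\mu(y)\le2E\min(|X|,|y|)\le2b+200\lambda\log(|y|/b)\le C\sqrt{b|y|}.
$$
Moreover,
$$
\operatorname{Var}k(X,y)\ge E\big[k(X,y)^2-2\mu(y)k(X,y);\,X\in\Omega\big].
$$
Integrate over $y\in\Omega$, using (B.3) for the first term and (B.2) for the second. This yields
$$
\operatorname{tr}(\Sigma B_1)\ge E\big[2|X|-C\sqrt{b|X|}-C|X|^2/L;\ X\in\Omega\big].
$$
By (A.5), $E[\sqrt{b|X|};X\in\Omega]\le200\lambda$ and $E[|X|^2;X\in\Omega]\le300\lambda L$. Hence (A.7) implies
$$
T\le\sqrt2a+\operatorname{tr}(\Sigma B_1)+C\lambda. \tag{A.10}
$$

**Step 5: completing the square.** Suppose first that $a>p$, and put $B=2B_0+B_1$. Then (A.9) and (A.10) give $T\le\operatorname{tr}(\Sigma B)+C\lambda$. Since $b\ge p$, the norm bounds give $\|B\|_{\rm HS}^2\le G_p(N)+C\lambda$. Therefore
$$
\nu=2T-F^2\le G_p(N)-\|\Sigma-B\|_{\rm HS}^2+C\lambda. \tag{A.11}
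$$

If $a\le p$, put $B=B_1$. Now $L/b\le50N$, and (A.10) gives
$$
\nu\le2\sqrt2p+c_p\log(50N)-\|\Sigma-B\|_{\rm HS}^2+C\lambda .
$$
Since $2\sqrt2p+c_p\log(50p)\le4p+C$, inequality (A.11) holds again.

In both cases $\|B\|_{\rm op}\le16$, so $\|\Sigma-B\|_{\rm HS}^2\ge\lambda^2-32\lambda$. Thus $\nu+\lambda^2\le G_p(N)+C\lambda$. The bound $C\lambda\le\lambda^2/2+C^2/2$ finishes the proof. ∎

### A.2. Proof of Theorem 3.2

Put $D=p+\log M$. Apply Theorem 3.1(ii) with $N^\delta=M\nu^{1+\delta/2}$. It gives $\nu\le C_\delta(D+\log\nu)$, and hence $\nu\le C_\delta D$. Thus $N\le C_\delta N_{p,M}$ and
$$
\nu+\frac{\nu\lambda^2}{2F^2}\le G_p(N_{p,M})+C_\delta. \tag{A.12}
$$

For the converse, let $0<\theta<1$ and $M\ge\theta^{-2}$. Take the law of Lemma B.3 with $L=2\sqrt2\,\theta N_{p,M}$. Since $N_{p,M}/p\ge M$, we have
$$
\ell=\log(\theta N_{p,M}/p)\ge\tfrac12\log M .
$$
The lemma gives $F^2\ge cD$ and $M_{X,\delta}\le C_\delta(1+\theta^\delta M)$, with constants independent of $\theta$. Choose $\theta$ small and then $M_\delta$ large, both depending only on $\delta$. Then $M_{X,\delta}\le M$ whenever $M\ge M_\delta$. Also,
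$$
\nu=T^2/F^2\ge2T-F^2\ge G_p(N_{p,M})-C_\delta .
$$
Comparison with (A.12) gives $\nu\lambda^2/F^2\le C_\delta$. Finally, $\nu\ge\max(1,D-C_\delta)\ge c_\delta D$, which proves the bound on $\lambda/F$. ∎

### A.3. Proof of Theorem 3.3

The upper bound is Theorem 3.1(i) for the empirical law.

Draw $n$ observations from the law of Lemma B.3, and use hats for empirical quantities. We have $E\hat T=(1-1/n)T$ and
$$
0\preceq\hat\Sigma\preceq\frac1n\sum_i(k_{X_i}-\mu)\otimes(k_{X_i}-\mu).
$$
The Hilbert–Schmidt norm is monotone on nonnegative operators, so
$$
E\hat F^2\le F^2+\frac{Ed_X(X,X)^2}n\le F^2+\frac{C(p^2+L)}n. \tag{A.13}
$$
For $n\ge p^2$, take $L=2\sqrt2n$, so that $G=G_p(n)$ in the lemma. Both $T/n$ and the last term of (A.13) are bounded. Therefore
$$
E\hat\nu_X\ge E(2\hat T-\hat F^2)\ge G_p(n)-C .\qquad∎
$$

### A.4. Proofs of Theorem 4.1 and Corollary 4.2

Lemma B.4 gives $\Delta(X,Y)\asymp\Upsilon_X\Upsilon_Y$. Both parts of Theorem 4.1 now follow from (2.1) and Theorem 3.2.

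In the corollary, the right side of (2.2) is at most $C_\delta n^{-(\delta-4\gamma)/(4\delta+10)}$. The asserted rate is at least $cn^{-\epsilon/2}/\log n$, which is of larger order. The corollary thus follows from Theorem 4.1 and the triangle inequality. ∎

### A.5. Proof of Theorem 4.3

We use the permutation mean of a trace statistic; see Kazi-Aoual et al. (1995). Let $\Pi$ be a uniform permutation matrix. The matrix $E_\Pi(\Pi A_Y\Pi^\top)$ is permutation invariant, has zero row sums, and has trace $\operatorname{tr}A_Y$. Hence
$$
E_\Pi(\Pi A_Y\Pi^\top)=\frac{\operatorname{tr}A_Y}{n-1}\Big(I_n-\frac{\mathbf 1\mathbf 1^\top}n\Big).
$$
Under independence, permuting the $Y_i$ preserves the law of the data. It follows that
$$
E\operatorname{dCor}_n^2=\frac{E\hat\nu_X^{1/2}\,E\hat\nu_Y^{1/2}}{n-1},
$$
which proves the identity.

Write $G=G_p(n)$. Theorem 3.3 gives $\hat\nu_X\le G+C$, and hence the upper bound on $\bar\nu$. If $n\ge p^2$, the law in that theorem satisfies
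$$
E\hat\nu_X^{1/2}\ge\frac{E\hat\nu_X}{\sqrt{G+C}}\ge\frac{\max(G-C,0)}{\sqrt{G+C}}.
$$
Thus $\bar\nu(p,n)\ge G-3C$.

Since $A_X$ has rank at most $n-1$, we always have $\hat\nu_X\le n-1$. Together with the upper bound, this shows that $\min(p,q)=o(n)$ implies $b(n,p,q)\to0$.

Conversely, suppose that $p,q\ge\epsilon n$ along a subsequence, with $0<\epsilon<1$. Take the law of Lemma B.3 with $L=2\sqrt2p$. For large $n$, Cauchy–Schwarz and (A.13) give
$$
E\hat\nu_X\ge(E\hat T)^2/E\hat F^2\ge c\min(p,n).
$$
Hence $E\hat\nu_X^{1/2}\ge n^{-1/2}E\hat\nu_X\ge c\epsilon\sqrt n$. The same holds for $Y$, so $b(n,p,q)\ge c\epsilon^2$ along the subsequence. ∎

### A.6. Proof of Theorem 5.1

Rescale so that $\phi=1$. In this proof, $\mathcal H$ and $\Sigma$ are formed from the kernel $\kappa(|x-y|^2)$.

Consider any sequence of admissible laws, in any dimensions, along which $\nu\to\infty$. Since $T\le1$, we have $F\to0$. Each function $\kappa(|\cdot-y|^2)$ has norm one, so its variance is at most $\lambda\le F$. The Efron–Stein inequality gives
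$$
\operatorname{Var}\kappa(|X_1-X_2|^2)\le2F\to0 .
$$
This variable has $\kappa(1)$ as a median, and $\kappa$ is strictly decreasing. Thus $|X_1-X_2|\to1$ in probability and $T\to1-\kappa(1)$.

There are therefore balls of radius two whose probabilities tend to one. Let $X'$ be $X$ conditioned on such a ball, and put the origin at $EX'$. By bounded convergence, $|X_1'-X_2'|^2\to1$ in $L^1$. Its conditional mean given $X_1'$ is $|X_1'|^2+E|X'|^2$, and its mean is $2E|X'|^2$. Hence $|X|^2\to1/2$ in probability.

For the function $W$ in Lemma B.1(iii), it follows that $|W(X_1)-W(X_2)|^2\to2|\kappa'(1)|$ in probability. That lemma and Fatou's lemma yield
$$
\sqrt p\,F\ge\tfrac12E|W(X_1)-W(X_2)|^2\ge|\kappa'(1)|-o(1).
$$
Thus $\limsup\nu/p\le\{1-\kappa(1)\}^2/\kappa'(1)^2$ along every such sequence. This proves $\sup_p\nu_\kappa(p)/p<\infty$ and the upper bounds in the stated limits.

For the converse, take $X$ uniform on the sphere of radius $1/\sqrt2$. Then $|X_1-X_2|^2=1-t$, where $t$ is symmetric, $Et^2=1/p$ and $Et^4\le3/p^2$. In particular, one is a median. On $[-1,1]$,
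$$
\big|\kappa(1-t)-\kappa(1)-|\kappa'(1)|t\big|\le Ct^2 .
$$
Hence $T\to1-\kappa(1)$ and $F^2=\operatorname{Var}\kappa(1-t)\sim\kappa'(1)^2/p$, which gives the limits.

The kernel $t$ has operator norm $1/p$, and the remainder has Hilbert–Schmidt norm at most $C/p$. Thus $\lambda/F\le C/\sqrt p$ for this law. The assertion about $\Delta$ follows from (2.1) and Lemma B.4. ∎

## REFERENCES

[S] *Test of independence* (running title). Manuscript on a unified distribution theory for generalized distance covariance and Half-Permutation calibration.

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 3–15.

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 337–404.

Biermé, H., Bonami, A., Nourdin, I. and Peccati, G. (2012). Optimal Berry–Esseen rates on the Wiener space: the barrier of third and fourth cumulants. *ALEA* 9, 473–500.

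Delsarte, P., Goethals, J.-M. and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* 6, 363–388.

Dueck, J., Edelmann, D., Gneiting, T. and Richards, D. (2014). The affinely invariant distance correlation. *Bernoulli* 20, 2305–2330.

Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Edelmann, D., Richards, D. and Vogel, D. (2020). The distance standard deviation. *Ann. Statist.* 48, 3395–3416.

Gao, L., Fan, Y., Lv, J. and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* 49, 1999–2020.

Gretton, A., Fukumizu, K., Teo, C., Song, L., Schölkopf, B. and Smola, A. (2007). A kernel statistical test of independence. *Adv. Neural Inf. Process. Syst.* 20.

Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

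Kazi-Aoual, F., Hitier, S., Sabatier, R. and Lebreton, J.-D. (1995). Refined approximations to permutation tests for multivariate inference. *Comput. Statist. Data Anal.* 20, 643–656.

Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. *Proc. Amer. Math. Soc.* 143, 3123–3133.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. *Biometrics Bull.* 2, 110–114.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39, 811–841.

Shen, C., Panda, S. and Vogelstein, J. T. (2022). The chi-square test of distance correlation. *J. Comput. Graph. Statist.* 31, 254–262.

Székely, G. J. and Rizzo, M. L. (2013). The distance correlation t-test of independence in high dimension. *J. Multivariate Anal.* 117, 193–213.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.

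Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 397–399.

Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* 48, 3366–3394.

## APPENDIX: LEMMAS AND PROOFS

**Lemma B.1.**

*(i) We have $k\succeq k_0\succeq0$. For $s>0$, the function $f_s(x)=s\,g(|x|/s)$ lies in $\mathcal H$, and $\|f_s\|^2\le s$.*

*(ii) For $a>0$, we have $k(x,y)\succeq W(x)^\top W(y)$ with $W(x)=(\sqrt2a)^{1/2}x/\sqrt{|x|^2+a^2}$.*

*(iii) For either $\kappa$ in Section 5, we have $\kappa(|x-y|^2)\succeq W(x)^\top W(y)$ with $W(x)=\{2/|\kappa'(1)|\}^{1/2}\,|\kappa'(|x|^2+1/2)|\,x$.*

*In (ii) and (iii), the coordinates $W_j$ lie in the corresponding Hilbert space. The operator $\sum_jW_j\otimes W_j$ has norm at most one and rank at most $p$. Consequently $\sum_j\operatorname{Var}W_j(X)\le\sqrt p\,F$.*

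*Proof.* We use Gaussian mixture representations, as in Schoenberg (1938). Every term of
$$
e^{-\beta|x-y|^2}=\sum_{j\ge0}e^{-\beta|x|^2}e^{-\beta|y|^2}\frac{(2\beta x^\top y)^j}{j!}
$$
is nonnegative definite. Write $\sqrt u=\int(1-e^{-\beta u})\,m(d\beta)$, where $m(d\beta)$ is proportional to $\beta^{-3/2}d\beta$. Then
$$
k_0(x,y)=\int(1-e^{-\beta|x|^2})(1-e^{-\beta|y|^2})\,m(d\beta),
$$
and $k-k_0$ is the integral of the terms with $j\ge1$. The term $j=1$ integrates to $x^\top y\,(|x|^2+|y|^2)^{-1/2}$, read as zero if $x$ or $y$ is zero.

Any nonnegative definite kernel $Q$ dominates $Q(\cdot,z)Q(z,\cdot)/Q(z,z)$ when $Q(z,z)>0$. Apply this to $k_0$ with $|z|=s$ to get $k\succeq f_s\otimes f_s/s$. Apply it to $Q(u,u')=(u+u')^{-1/2}$ with $z=a^2$, and multiply by $x^\top y$, to get (ii).

Each $\kappa$ is a mixture of the functions $e^{-\beta u}$, and its term $j=1$ integrates to $2|\kappa'(|x|^2+|y|^2)|x^\top y$. Taking $Q(u,u')=|\kappa'(u+u')|$ and $z=1/2$ gives (iii).

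Finally, suppose that a kernel dominates $\sum_jW_j(x)W_j(y)$. Then the $W_j$ belong to its Hilbert space (Aronszajn, 1950). The domination says that $\sum_j\langle W_j,f\rangle^2\le\|f\|^2$ on the span of the kernel sections, and hence on the whole space. This proves the norm bounds. The variance bound follows by Cauchy–Schwarz for the trace inner product. ∎

**Lemma B.2.** *We have $1\le c_p\le(1-\log2)^{-1}$. For $x\in\mathbb R^p$ and $b,L>0$,*
$$
\int k(x,y)^2\,\tau(dy)=4|x|/c_p, \tag{B.1}
$$
$$
\int k(x,y)|y|^{1/2}\,\tau(dy)\le8|x|^{1/2}, \tag{B.2}
$$
$$
\int_{b<|y|\le L}k(x,y)^2\,\tau(dy)\ge4|x|/c_p-4b-4|x|^2/L. \tag{B.3}
$$

*Proof.* For (B.1), homogeneity lets us take $|x|=1$. Fix the cosine $t\in(-1,1)$ of the angle between $x$ and $y$, and put $s=|y|$. The function $z(s)=1+s-\sqrt{1+s^2-2st}$ increases from $0$ to $1+t$. Its inverse is
$$
s(z)=\frac{z(2-z)}{2(1+t-z)}.
$$
By Fubini's theorem,
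$$
\int_0^\infty\frac{z(s)^2}{s^2}\,ds=\int_0^{1+t}\frac{2z}{s(z)}\,dz=4\Big\{1+t+(1-t)\log\frac{1-t}2\Big\}.
$$
The final formula also holds at $t=\pm1$, by direct calculation.

For a uniform direction and $p\ge2$, the variable $U=(1-t)/2$ has the beta law with both parameters $(p-1)/2$. Hence
$$
2E(U\log U)=\psi\{(p+1)/2\}-\psi(p).
$$
Both sides vanish when $p=1$. This proves (B.1). Since $-\log2\le2E(U\log U)\le0$ by Jensen's inequality, the bounds on $c_p$ follow.

The bound $k(x,y)\le2\min(|x|,|y|)$ gives (B.2). It also bounds the parts of (B.1) over $|y|\le b$ and $|y|>L$ by $4b$ and $4|x|^2/L$, which proves (B.3). ∎

**Lemma B.3.** *Let $a=2\sqrt2p$, $L\ge a$, $\ell=\log(L/a)$ and $G=4p+c_p\ell$. Let $\zeta$ be the restriction of $(c_p/2)\tau$ to $\{a<|y|\le L\}$, and let $\varepsilon$ be its mass. Let $P_0$ be uniform on the sphere of radius $a$. If $X\sim(1-\varepsilon)P_0+\zeta$, then*
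$$
G-C\le T\le2G,\qquad cG\le F^2\le G+C,
$$
$$
E|d_X(X_1,X_2)|^{2+\delta}\le C_\delta(p^{1+\delta/2}+L^\delta),\qquad Ed_X(X,X)^2\le C(p^2+L).
$$

*Proof.* We have $\varepsilon\le c_p/(2a)\le0.6/p$, so the law is well defined. The bound $k\le2\min(|x|,|y|)$ and Lemma B.2 give
$$
\iint k\,d\zeta\,d\zeta\le C/a,\qquad c_p\ell-C\le\iint k^2\,d\zeta\,d\zeta\le c_p\ell. \tag{B.4}
$$
If $t$ is the cosine of the angle between $x$ and $y$, then
$$
|k(x,y)-k_0(x,y)|=\frac{2|x^\top y|}{|x-y|+\sqrt{|x|^2+|y|^2}}\le2|x||t|. \tag{B.5}
$$
For a uniform direction, $t$ is symmetric, $Et^2=1/p$ and $Et^4\le3/p^2$.

*The sphere.* Write $T_0,F_0,\mu_0,\Sigma_0$ for the quantities under $P_0$. We have $T_0=4pE\sqrt{1-t}\le4p$. On $[-1,1]$,
$$
\sqrt{1-t}\ge1-t/2-t^2/8-t^3/16-t^4 .
$$
Thus $T_0\ge4p-1/2-12/p$, and $F_0^2=16p^2-T_0^2\le4p+C$.

*The trace.* We have $2E|X|=2(1-\varepsilon)a+c_p\ell\le2G$. By (B.4),
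$$
\|\mu\|^2=Ek(X_1,X_2)\le(2a-T_0)+4a\varepsilon+C/a\le2a-T_0+C .
$$
The bounds on $T=2E|X|-\|\mu\|^2$ follow. Also, $|d_X(x,x)|\le2|x|+\|\mu\|^2\le2|x|+Cp$ and $E|X|^2\le a^2+CL$. These give the bound on $Ed_X(X,X)^2$.

*The Hilbert–Schmidt norm.* Put $S=\int(k_y-\mu_0)\otimes(k_y-\mu_0)\,\zeta(dy)$. For $f\in\mathcal H$ and $\bar f=f-\int f\,dP_0$,
$$
\operatorname{Var}f(X)=(1-\varepsilon)\int\bar f^2dP_0+\int\bar f^2d\zeta-\Big(\int\bar f\,d\zeta\Big)^2 .
$$
Hence $(1-\varepsilon)S\preceq\Sigma\preceq\Sigma_0+S$.

The kernel $\langle k_y-\mu_0,k_{y'}-\mu_0\rangle$ differs from $k(y,y')$ by at most $4a$. So (B.4) gives $\|S\|_{\rm HS}^2=c_p\ell+O(1)$. The functions $\mu_0$ and $k_0(\cdot,y)$ are constant on the sphere, so (B.5) gives
$$
\operatorname{tr}(\Sigma_0S)=\int\operatorname{Var}_{P_0}k(X,y)\,\zeta(dy)\le4a^2\varepsilon/p\le C .
$$
Therefore $0.16(c_p\ell-C)\le F^2\le G+C$.

In Lemma B.1(ii), symmetry gives $EW(X)=0$, and $|X|\ge a$ gives $|W(X)|^2\ge2p$. Hence $F^2\ge4p$. The two lower bounds together give $F^2\ge cG$.

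*The moment.* Put $u(x)=f_a(x)-(1-1/\sqrt2)a$, so that $|u|\le a$. Let $e(x,y)=k(x,y)-u(x)-u(y)$. The double centering of $e$ is $-d_X$, so $\|d_X\|_{2+\delta}\le4\|e\|_{2+\delta}$.

If either point lies on the sphere, then $e=k-k_0$, and (B.5) gives $|e|\le2a|t|$. Such pairs contribute at most $Cp^{1+\delta/2}$ to $E|e|^{2+\delta}$. For the remaining pairs, $|e|\le4\min(|x|,|y|)$. They contribute at most $C\int_a^Ls^{\delta-1}ds\le C_\delta L^\delta$. ∎

The last lemma is a Kolmogorov-distance counterpart, for nonnegative weights, of the cumulant bounds of Biermé et al. (2012) and Nourdin and Peccati (2015). The use of sine test functions comes from the first of these papers.

**Lemma B.4.** *Let $Z=\sum_j\omega_j(\eta_j-1)$, where the $\eta_j$ are independent $\chi_1^2$ variables, $\omega_j\ge0$ and $\sum_j\omega_j^2=1$. With $\Upsilon=\sum_j\omega_j^3$,*
$$
c\Upsilon\le\sup_z|P(Z\le z)-\Phi(z/\sqrt2)|\le C\Upsilon .
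$$

*Proof.* The upper bound is the Berry–Esseen theorem, applied to partial sums and passed to the limit.

The characteristic function of $Z$ has modulus $\prod_j(1+4\omega_j^2t^2)^{-1/4}\ge e^{-t^2}$. Its argument is $-\vartheta(t)$, where
$$
\vartheta(t)=\tfrac12\sum_j\{2\omega_jt-\arctan(2\omega_jt)\}.
$$
For $0\le x\le1$, we have $x^3/6\le x-\arctan x\le x^3/3$. Thus $2\Upsilon t^3/3\le\vartheta(t)\le1/6$ for $0\le t\le1/2$, and so $-E\sin(tZ)\ge c\Upsilon t^3$ on this interval.

Fix a smooth, nonzero $\chi\ge0$ with compact support in $(0,1/2)$, and put $f(z)=\int\chi(t)\sin(tz)\,dt$. This is an odd Schwartz function. It has mean zero under $N(0,2)$, while $|Ef(Z)|\ge c\Upsilon$. Integration by parts gives
$$
|Ef(Z)|\le\|f'\|_{L^1}\sup_z|P(Z\le z)-\Phi(z/\sqrt2)|,
$$
which proves the lower bound. ∎
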